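\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\calE}{\mathcal E}
\newcommand{\betal}{\beta_l}
\newcommand{\betau}{\beta_u}

\title{Cover and Robbins on a Level Set:\\ A Short Proof of $\ln n$ Regret and Almost Sure $\ln\ln n$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bettor wagers on a stream of numbers in $[0,1]$ at odds that are fair when their conditional mean is $m_0$. \citet{AR26} showed that a full-support Robbins mixture has logarithmic regret on every path, and iterated-logarithmic regret on the paths where its wealth stays bounded. Their proof locates the best bet in hindsight and estimates the mixture separately in four regimes. We give a short proof that estimates the mixture once, on the interval of bets earning at least $1/e$ of the best wealth. Two elementary inequalities for this interval yield a regret bound with no cases. We recover their finite-time theorem, with all of its constants, and their almost-sure theorem, for the same prior and comparator class. On the event that wealth never exceeds $1/\alpha$, the argument also lowers the leading constant from $4/3$ to $1$ and replaces $\ln(1/\alpha)$ by $\ln\ln(1/\alpha)$.
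\end{abstract}

\section{Introduction}\label{sec:intro}

One can test a forecast by betting against it. If a forecaster asserts that each observation $X_n\in[0,1]$ has conditional mean $m_0$, then a stake on the deviation $X_n-m_0$ is a fair bet, and a bettor who grows rich from such stakes has evidence against the forecast. The best size of stake is unknown in advance, so the bettor spreads one unit of wealth over all fixed betting fractions according to a prior. The loss in log-wealth relative to the best fraction in hindsight is the \emph{regret}.

A flat prior, as in \citet{Cover91}, keeps regret logarithmic on all sequences. A prior that is heavy near zero, as in \citet{Robbins70}, suits sequences that agree with the forecast. \citet{AR26} proved that one explicit prior has both advantages. Their main theorem is a path-wise regret bound with four branches, together with an iterated-logarithmic bound on paths of bounded wealth. Its proof takes nine lemmas and a corollary.

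Much of that length comes from evaluating the prior at the best bet in hindsight. This bet may be zero, very small, or an endpoint of the admissible range, and each possibility needs its own treatment. We work instead with the interval of nearly best bets, and evaluate the prior at the end of this interval farther from zero. That end is never too close to zero, wherever the best bet lies, so a single estimate covers every sequence.

\paragraph{Setup.} Fix $m_0\in(0,1)$ and a sequence $X_1,X_2,\dots$ in $[0,1]$. The admissible bets form the interval $I_{m_0}:=[-1/m_0,1/(1-m_0)]$. Given a prior density $\pi$ on $I_{m_0}$, the wealth of a fixed bet and the wealth of the mixture are
\[
W_n(\lambda):=\prod_{i=1}^n\bigl(1-\lambda(X_i-m_0)\bigr),
\qquad
W_n:=\int_{I_{m_0}}W_n(\lambda)\pi(\lambda)\,d\lambda,
\]
with $W_0=1$. Let $\lambda_n^*$ maximise $W_n(\lambda)$ over $I_{m_0}$, and put
\[
W_n^*:=W_n(\lambda_n^*),\quad
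R_n:=\ln W_n^*-\ln W_n,\quad
S_n:=\sum_{i=1}^n(X_i-m_0),\quad
V_n:=\sum_{i=1}^n(X_i-m_0)^2 .
\]
For $\alpha\in(0,1)$, the \emph{Ville event} and its asymptotic counterpart are the sets of paths
\[
\calE_\alpha:=\Bigl\{\sup_{n\ge1}W_n\le 1/\alpha\Bigr\},
\qquad
\widetilde\calE_0:=\Bigl\{V_n\uparrow\infty,\ \sup_{n\ge1}W_n<\infty\Bigr\}.
\]
We write $\betal:=\min\{m_0,1-m_0\}$, $\betau:=\max\{m_0,1-m_0\}$ and $\ln^+x:=\ln\max\{1,x\}$.

\paragraph{Contributions and roadmap.} Section~\ref{sec:prelims} gives background and credits earlier work. Section~\ref{sec:warmup} recalls the known level-set proof of logarithmic regret. Section~\ref{sec:main} contains the following.
\begin{enumerate}
\item \textbf{A regret bound with no cases.} Theorem~\ref{th:master} states that $R_n\le D_n+\ln^+\ln W_n^*$ on every path, where $D_n$ is an explicit function of $V_n$ asymptotic to $\ln\ln V_n$. It rests on one short lemma, the only lemma in the paper.
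\item \textbf{The theorems of \citet{AR26} at full strength.} Theorems~\ref{th:finite} and~\ref{th:as} contain their Theorems~4.1 and~4.2. The regret bounds on $\calE_\alpha$ and $\widetilde\calE_0$ follow from Theorem~\ref{th:master} by substitution, in a sharper form. The four branches are no longer needed for this purpose, and each is read off from the same interval in a few lines.
\end{enumerate}

\section{Preliminaries}\label{sec:prelims}

\subsection{Background}\label{sec:bg}

\paragraph{Non-negative supermartingales.} Our theorems use two facts from probability. If $(M_n)_{n\ge0}$ is a non-negative supermartingale under $P$ with $M_0=1$, then $P[\sup_nM_n\ge1/\alpha]\le\alpha$ for every $\alpha\in(0,1)$ \citep{Ville39}. Letting $\alpha\downarrow0$ shows that $\sup_nM_n<\infty$ almost surely. Both apply to $(W_n)$ when $\mathbb E_P[X_n\mid X_1,\dots,X_{n-1}]=m_0$ for all $n$.

\paragraph{The modified Robbins prior.} Let $c:=6.6e$ and $\kappa:=\ln\ln c=1.0602\ldots$, and define
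\[
p(u):=\frac{\kappa}{2u\,\ln(c/u)\,[\ln\ln(c/u)]^2},\qquad 0<u\le1 .
\]
This is the derivative of $\kappa/(2\ln\ln(c/u))$, so it has mass $1/2$. The prior of \citet{AR26} places one rescaled copy of $p$ on each side of zero:
\begin{equation}\label{eq:prior}
\pi(\lambda):=
\begin{cases}
(1-m_0)\,p\bigl((1-m_0)\lambda\bigr), & 0<\lambda\le 1/(1-m_0),\\
m_0\,p\bigl(m_0|\lambda|\bigr), & -1/m_0\le\lambda<0.
\end{cases}
\end{equation}
The function $p$ is decreasing. Indeed, with $t:=\ln(c/u)\ge\ln c>2.887$, we have $up'(u)/p(u)=-1+1/t+2/(t\ln t)$, which is negative because $(t-1)\ln t>1.887\cdot1.06>2$. Finally, $\ell(x):=\ln\ln x+2\ln\ln\ln x$ is positive and increasing for $x\ge c$, and
\begin{equation}\label{eq:cost}
\ln\frac1{u\,p(u)}=\ln\frac2\kappa+\ell\Bigl(\frac cu\Bigr),
\qquad
\frac1{p(1)}=2\kappa\ln c .
\end{equation}

\subsection{Literature Review}\label{sec:lit}

Bounding a mixture from below by the prior mass of nearly optimal parameters is a standard device. \citet{BK99} used it to simplify the analysis of the universal portfolio of \citet{Cover91}, and Section~\ref{sec:warmup} is their argument. In statistics, a level set of this kind is called a likelihood interval.

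Priors that are heavy near zero have long been used to prove the law of the iterated logarithm (LIL) \citep{Robbins70}. \citet{SMT18} prove a path-wise self-normalised upper LIL for a prior of the same shape as $p$. They use returns in $[-1,\infty)$ and betting fractions in $[0,1]$, a normalisation that we adopt. \citet{O18} derives a finite-time LIL bound by restricting the prior to an interval of bets. These works bound wealth from below in terms of $S_n$ and $V_n$, rather than comparing it with $W_n^*$.

The closest works are \citet{OJ24} and \citet{AR26}. The former bound the regret of a Robbins mixture on $[-1,1]$ using log-concavity between $0$ and the best bet, and a Taylor expansion at the best bet. The latter extend this analysis to the prior~\eqref{eq:prior} and all of $I_{m_0}$, following their earlier study of regret on Ville events \citep{AR25}. \citet[Appendix~C]{O26} applies the log-concavity argument to another full-support prior. That argument gives $W_n\ge|\lambda_n^*|\pi(\lambda_n^*)(W_n^*-1)/\ln W_n^*$. It already exhibits a regret term $\ln\ln W_n^*$, but it degenerates as $\lambda_n^*\to0$.

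Concavity and Taylor's theorem are also our tools, and we take them from these papers. What changes is that we apply them to the endpoints of one level set. This replaces the separate integrations in Lemmas~B.1, B.2 and~B.5 of \citet{AR26} by a single one. It also removes their localisation of $\lambda_n^*$ (Lemmas~B.3 and~B.4 and the quadratic inequality in Lemma~B.7) and their branch-by-branch treatment of $\calE_\alpha$ and $\widetilde\calE_0$.

\section{Warm Up: Logarithmic Regret from a Level Set}\label{sec:warmup}

If every bet in a set $J$ has wealth at least $W_n^*/e$, then $W_n\ge e^{-1}W_n^*\int_J\pi$. Equivalently,
\begin{equation}\label{eq:level}
R_n\le1-\ln\int_J\pi(\lambda)\,d\lambda .
\end{equation}
Every upper bound on regret in this paper comes from~\eqref{eq:level}.

\begin{theorem}\label{th:log}
If a prior density is at least $\pi_{\min}>0$ on $I_{m_0}$, then on every path and for all $n\ge1$,
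\[
R_n\le\ln(1+n)+1+\ln\frac{m_0(1-m_0)}{\pi_{\min}} .
\]
\end{theorem}

\begin{proof}
Take $J:=\{(n\lambda_n^*+\mu)/(n+1):\mu\in I_{m_0}\}$. Each factor of $W_n(\lambda)$ is affine and non-negative on $I_{m_0}$, so $W_n(\lambda)\ge(\frac n{n+1})^nW_n^*\ge W_n^*/e$ on $J$. The length of $J$ is $1/((n+1)m_0(1-m_0))$. Apply~\eqref{eq:level}.
\end{proof}

For the prior~\eqref{eq:prior} we may take $\pi_{\min}=\betal\,p(1)$. This gives the worst-case bound of \citet[Remark~1]{AR26}, and in particular $0\le R_n\le\ln(1+n)+3$. Hence $R_n/n\to0$ on every path, and the mixture has the same asymptotic growth rate as the best bet in hindsight.

\section{Iterated Logarithmic Conditional Regret: One Interval of Bets}\label{sec:main}

From now on, $\pi$ is the prior~\eqref{eq:prior}. Define
\[
D_n:=1+\ln\frac2\kappa+\ell\biggl(c\Bigl(1+\frac{\sqrt{V_n/2}}{\betal}\Bigr)\biggr).
\]
Then $D_n>1$, and $D_n=\ln\ln V_n+2\ln\ln\ln V_n+O(1)$ as $V_n\to\infty$.

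\begin{theorem}\label{th:master}
On every path and for all $n\ge1$,
\[
R_n\ \le\ D_n+\ln^+\ln W_n^*\ \le\ D_n+\ln\bigl(2D_n+2\ln^+W_n\bigr).
\]
\end{theorem}

To prove this, fix $n$ and parametrise the bets on the profitable side of zero by $u\in[0,1]$:
\[
\begin{array}{llll}
m:=m_0, & \lambda(u):=-u/m, & z_i:=(X_i-m_0)/m, & \text{if } S_n\ge0,\\[2pt]
m:=1-m_0, & \lambda(u):=u/m, & z_i:=(m_0-X_i)/m, & \text{if } S_n<0.
\end{array}
\]
In both cases the prior has density $p(u)$ in the variable $u$, and
\[
-1\le z_i\le\frac{1-m}m,\qquad
s:=\sum_{i=1}^nz_i=\frac{|S_n|}m,\qquad
v:=\sum_{i=1}^nz_i^2=\frac{V_n}{m^2}.
\]
The log-wealth $f(u):=\ln W_n(\lambda(u))=\sum_i\ln(1+uz_i)$ is concave, with $f(1)=-\infty$ allowed. It satisfies $f(0)=0$, $f'(0)=s\ge0$, and
\begin{equation}\label{eq:curv}
-f''(u)=\sum_{i=1}^n\frac{z_i^2}{(1+uz_i)^2}\le\frac v{(1-u)^2},\qquad 0\le u<1 .
\end{equation}
Bets on the other side of zero have $W_n(\lambda)\le e^{-\lambda S_n}\le1$. Therefore $L:=\max_{[0,1]}f$ equals $\ln W_n^*$. Our interval is
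\[
[a,b]:=\{u\in[0,1]:f(u)\ge L-1\}.
\]
This set is a closed interval of positive length, because $f$ is concave and $e^f$ is continuous. The lemma compares its length with the distances from $b$ to the two ends of $[0,1]$.

\begin{lemma}\label{lem:interval}
We have
\[
\frac b{b-a}\le\max\{1,L\}
\qquad\text{and}\qquad
\frac{1-b}{b-a}\le\sqrt{\frac v2}\,.
\]
\end{lemma}

\begin{proof}
Let $u^*\in[a,b]$ maximise $f$. If $L\le1$, then $a=0$. If $L>1$, concavity and $f(0)=0$ give $f((1-1/L)u^*)\ge L-1$, so $a\le(1-1/L)b$. This proves the first inequality.

The second is trivial if $b=1$. If $b<1$, then $f(b)=L-1$ by continuity. Also $f'(u^*)\ge0$, since $u^*$ is either an interior maximiser or zero. Taylor's theorem and~\eqref{eq:curv} give
\[
1=f(u^*)-f(b)\le\frac{v\,(b-u^*)^2}{2(1-b)^2}\le\frac v2\Bigl(\frac{b-a}{1-b}\Bigr)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:master}]
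Since $p$ is decreasing, $[a,b]$ has prior mass at least $(b-a)p(b)$. Since $b-a\le b$, the second inequality of the lemma gives $1/b\le1+\sqrt{v/2}\le1+\sqrt{V_n/2}/\betal$. Thus~\eqref{eq:level} and~\eqref{eq:cost} yield
\begin{equation}\label{eq:key}
R_n\ \le\ 1+\ln\frac1{b\,p(b)}+\ln\frac b{b-a}\ \le\ D_n+\ln\frac b{b-a}.
\end{equation}
The first inequality of the lemma now gives $R_n\le D_n+\ln^+L$. As $\ln^+L\le L/2$, it follows that $L=R_n+\ln W_n\le D_n+L/2+\ln^+W_n$. Hence $\max\{1,L\}\le2D_n+2\ln^+W_n$.
\end{proof}

We next state the main theorem of \citet[Theorem~4.1]{AR26}. The four branches are theirs, abbreviated with $c$, $\kappa$, $\ell$ and
\[
A_n:=\frac{14e\betau}{\betal}\sqrt{1+V_n},
\qquad
B_n:=\frac{14e}{\betal}\bigl(1+\sqrt{V_n}\bigr).
\]
By Cauchy--Schwarz, $\betal+\sqrt{V_n/2}\le\sqrt{1+V_n}$. Since $c\le14e\betau$, this gives
\begin{equation}\label{eq:DAB}
D_n\ \le\ 1+\ln\frac2\kappa+\ell(A_n)\ \le\ 1+\ln\frac2\kappa+\ell(B_n).
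\end{equation}

\begin{theorem}\label{th:finite}
On every path and for all $n\ge1$ with $V_n>0$,
\begin{equation}\label{eq:branches}
R_n\le
\begin{cases}
\frac2{\betal^2}+1+\ln\frac8\kappa+\ell(A_n),
& |S_n|<\sqrt{2V_n},\ \lambda_n^*\text{ interior to }I_{m_0},\\[5pt]
\frac1{\betal^2}+\ln(4\kappa\ln c),
& |S_n|<\sqrt{2V_n},\ \lambda_n^*\text{ an endpoint},\\[5pt]
1+\ln\frac4\kappa+\ell(B_n)+\ln\frac{20|S_n|}{3\sqrt{\frac43|S_n|+2V_n}},
& \sqrt{2V_n}\le|S_n|\le\frac{\betal}5V_n,\\[8pt]
\frac12\ln W_n^*+\ln(4\kappa\ln c)+2\ln\bigl(2\betau+\frac5{\betal}\bigr),
& \sqrt{2V_n}\le|S_n|,\ \frac{\betal}5V_n<|S_n|.
\end{cases}
\end{equation}
On $\calE_\alpha$, for all $n\ge1$,
\begin{equation}\label{eq:ville}
R_n\ \le\ D_n+\ln\Bigl(2D_n+2\ln\frac1\alpha\Bigr)\ \le\ \frac13\ln\frac1\alpha+4+\frac43\,\ell(B_n).
\end{equation}
Any law $P$ that makes $(W_n)_{n\ge0}$ a supermartingale satisfies $P[\calE_\alpha]\ge1-\alpha$.
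\end{theorem}

The bound on $\calE_\alpha$ in \citet{AR26} is $\ln(1/\alpha)+C(m_0)+\frac43\ell(B_n)$, so~\eqref{eq:ville} implies it with $C(m_0)=4$.

\begin{proof}
The first inequality in~\eqref{eq:ville} is Theorem~\ref{th:master} with $W_n\le1/\alpha$. For the second, use $\ln(2x)\le x/3+1$ together with $D_n\le2+\ell(B_n)$, which follows from~\eqref{eq:DAB}. The probability bound is Ville's inequality. The four branches are read off from~\eqref{eq:key} in Appendix~\ref{app:branches}.
\end{proof}

The next theorem is Theorem~4.2 of \citet{AR26}, with an explicit lower-order term.

\begin{theorem}\label{th:as}
On every path in $\widetilde\calE_0$, as $n\to\infty$,
\[
R_n\le\ln\ln V_n+3\ln\ln\ln V_n+O(1)=(1+o(1))\ln\ln V_n,
\]
where the $O(1)$ term may depend on the path. On every such path we also have
\[
\frac{|S_n|}{V_n}\to0
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac{|S_n|}{\sqrt{2V_n\ln\ln V_n}}\le1 .
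\]
If $(W_n)_{n\ge0}$ is a supermartingale under $P$ and $V_n\to\infty$ almost surely, then $P[\widetilde\calE_0]=1$.
\end{theorem}

Thus the wealth is unbounded on any path with $V_n\to\infty$ that violates the self-normalised strong law or the upper LIL. The regret bound is immediate from Theorem~\ref{th:master}. The limit laws then follow from the familiar Bernstein-type inequality
\begin{equation}\label{eq:bernstein}
|S_n|\le\sqrt{2V_n\ln W_n^*}+\ln W_n^* .
\end{equation}
Appendix~\ref{app:as} proves~\eqref{eq:bernstein} and the theorem.

\begin{remark}
As \citet{AR26} observe, the leading constant $1$ is best possible. Suppose the data are iid with mean $m_0$ and positive variance. By the classical LIL and the strong law for $V_n$, the upper limit in Theorem~\ref{th:as} equals $1$ almost surely. Then~\eqref{eq:bernstein} forces $\limsup_n\ln W_n^*/\ln\ln V_n\ge1$. Since $W_n$ is bounded almost surely, $\limsup_nR_n/\ln\ln V_n=1$ almost surely.
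\end{remark}

\section{Conclusions}\label{sec:conclusions}

Both regret guarantees of the modified Robbins mixture come from the prior mass of the bets that earn at least $W_n^*/e$. These bets fill at least a fraction $1/(n+1)$ of the admissible range, which gives logarithmic regret. On the profitable side of zero they form an interval $[a,b]$ with $b/(b-a)\le\max\{1,\ln W_n^*\}$ and $1/b=O(1+\sqrt{V_n})$, which gives iterated-logarithmic regret when wealth is bounded.

\paragraph{Limitations and future directions.} We have not optimised the constants or the lower-order term in Theorem~\ref{th:as}. The argument uses a one-dimensional bet and a prior that decreases away from zero. It would be interesting to find a version of Lemma~\ref{lem:interval} for portfolios of several assets.

\appendix

\section{Proofs from Section~\ref{sec:main}}

We keep the notation of Section~\ref{sec:main}. Note that $s^2/v=S_n^2/V_n$ and $s/v=m|S_n|/V_n$. Integrating~\eqref{eq:curv} from $0$ gives
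\begin{equation}\label{eq:slope}
f'(u)\ge s-\frac{vu}{1-u},\qquad 0\le u<1 .
\end{equation}

\subsection{The four branches of Theorem~\ref{th:finite}}\label{app:branches}

\begin{proof}[Proof of~\eqref{eq:branches}]
\textbf{Branches 1 and 2.} Here $s^2<2v$. Since $1+uz_i\le1/m$, we have $-f''\ge m^2v$, and so $L\le s^2/(2m^2v)\le1/\betal^2$. Hence $1+\ln^+L\le1/\betal^2$. Branch~1 follows from Theorem~\ref{th:master} and~\eqref{eq:DAB}. For branch~2, the maximiser $\lambda_n^*$ is unique by strict concavity, as $V_n>0$. It is therefore the endpoint $\lambda(1)$, and $b=1$. By~\eqref{eq:key}, Lemma~\ref{lem:interval} and~\eqref{eq:cost},
\[
R_n\le1+\ln^+L+\ln\frac1{p(1)}\le\frac1{\betal^2}+\ln(2\kappa\ln c).
\]

\textbf{Branch 3.} Here $s^2\ge2v$ and $w:=4s/v\le\frac45m\betal$. Since $\betal\betau\le1/4$, both $w$ and $w(1-m)/m$ are at most $1/5$. On $[0,w]$ we thus have $1+uz_i\le6/5$ and $-f''\ge2v/3$, so
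\[
f(w)\le sw-\frac{vw^2}3=-\frac{4s^2}{3v}<-1 .
\]
By concavity, $f\ge\min\{f(0),f(b)\}\ge-1$ on $[0,b]$. Hence $b<w\le1/5$, and Lemma~\ref{lem:interval} gives
\[
\frac b{b-a}\le\frac b{1-b}\sqrt{\frac v2}\le\frac{5w}4\sqrt{\frac v2}=\frac{5|S_n|}{\sqrt{2V_n}}\le\frac{20|S_n|}{3\sqrt{\frac43|S_n|+2V_n}},
\]
where the last step uses $|S_n|\le V_n$. Now apply~\eqref{eq:key} and~\eqref{eq:DAB}.

\textbf{Branch 4.} Here $v/s\le5/\betal^2$. If $b<1$, then $f'(b)\le0$, so~\eqref{eq:slope} gives $1/b\le1+v/s$. This also holds when $b=1$. Hence $e/b\le6e/\betal^2\le(5/\betal)^2$. By~\eqref{eq:key}, Lemma~\ref{lem:interval} and $p(b)\ge p(1)$,
\[
R_n\le\ln^+L+\ln\frac1{p(1)}+\ln\frac eb\le\frac L2+\ln(2\kappa\ln c)+2\ln\frac5{\betal}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:as}}\label{app:as}

\begin{proof}
Integrating~\eqref{eq:slope} gives $L\ge f(u)\ge su-vu^2/(2(1-u))$ for $0<u<1$. With $u=x/(1+x)$, this reads $s\le L+L/x+vx/2$ for every $x>0$. Taking the infimum over $x$ gives $s\le L+\sqrt{2vL}$, and multiplying by $m\le1$ proves~\eqref{eq:bernstein}.

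On a path in $\widetilde\calE_0$, the quantity $\ln^+W_n$ is bounded, so Theorem~\ref{th:master} gives
\[
R_n\le D_n+\ln D_n+O(1)=\ln\ln V_n+3\ln\ln\ln V_n+O(1).
\]
Consequently $\ln W_n^*=R_n+\ln W_n\le(1+o(1))\ln\ln V_n$. By~\eqref{eq:bernstein}, $|S_n|\le(1+o(1))\sqrt{2V_n\ln\ln V_n}$, which implies both limit laws. The last assertion holds because a non-negative supermartingale is almost surely bounded.
\end{proof}

\end{document}
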